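\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[mathscr]{eucal}

\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Definition}[Theorem]{\bf Definition}
\newtheorem{Lemma}[Theorem]{\bf Lemma}
\newtheorem{Assumption}[Theorem]{\bf Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{\LARGE \bf A short proof of the finite sample guarantee for\\ distributionally robust MPC with uncertain dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the finite sample guarantee of Micheli, Summers and Lygeros for distributionally robust Model Predictive Control of linear systems with uncertain dynamics. The hypotheses are theirs: a high-probability bound on the model error, and independent samples of a light-tailed multi-step disturbance of dimension at least three. The original proof quotes the Wasserstein concentration inequality of Fournier and Guillin. We prove the case that is needed, with the same exponents and with explicit constants. After division by an exponential weight, all Lipschitz test functions are approximated through a single square-integrable kernel, and the sampling rate follows from the variance of an average. No partition of the space and no reduction to bounded support are used. Beyond elementary analysis and probability, the proof relies only on Kantorovich--Rubinstein duality. We also derive directly the finite-dimensional reformulation for convex piecewise affine costs and constraints with unrestricted support.
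\end{abstract}

\section{Introduction}
A predictive controller built from data faces two errors: its model differs from the plant, and its disturbance samples differ from the disturbance law. Distributionally Robust Model Predictive Control (DRMPC) can absorb both by optimizing against every distribution in a Wasserstein ball, in the manner of~\cite{MEK}. The resulting decision is certified whenever the ball contains the true law of the future states.

Micheli, Summers and Lygeros~\cite{MSL} center the ball on the empirical law of $N$ predicted trajectories and let its radius depend on the decision. For light-tailed disturbances and a predictor with a known error bound, their main theorem~\cite[Theorem~7]{MSL} gives a radius that certifies the expected cost and a Conditional Value-at-Risk (CVaR) constraint. The argument adapts one from~\cite{KBL}, and a variant appears in~\cite{UH}. The model error is easy to handle. The difficulty lies in the sampling error, which is of order $N^{-1/d}$ for trajectories of dimension $d\geq3$, and for which~\cite{MSL} quotes the inequality of Fournier and Guillin~\cite[Theorem~2]{FG}.

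The proof in~\cite{FG} cuts $\R^d$ into annuli, cuts each annulus into nested dyadic cells, and controls the numbers of samples in the cells through Poisson and binomial estimates. Larsson, Park and Wiesel~\cite{LPW} take the compactly supported case as given and combine the annuli using self-normalized empirical processes. The shortest earlier route that we know first bounds the mean of the Wasserstein distance and then applies a martingale inequality~\cite{DF,Lei}. However, the mean bounds of~\cite{DSS,BLG,Lei,Fournier} again use two decompositions. A transport plan is built along nested partitions of a bounded set, and such plans are then glued across annuli.

On a cube, Bobkov and Ledoux~\cite{BL} replace the partitions by smoothing and a Cauchy--Schwarz inequality for Fourier series. Related inequalities bound the Wasserstein distance on a compact set by a Coulomb or Green energy~\cite[Theorem~1.1]{CHM},~\cite{Stein}. These works are the closest to ours, and we take the Hilbert space viewpoint from them. To use such a bound for unbounded disturbances one would still pass through annuli, as recent work on unbounded spaces continues to do~\cite{DFM,Junne}.

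In this note both decompositions are removed. We divide the test function by an exponential weight and apply the fundamental theorem of calculus along rays. Up to a small error, the value of the function at a point becomes an inner product in $L^2(\R^d;\R^d)$, and one variance computation gives the mean bound (Lemma~\ref{lem:mean}). This step is our contribution. Smoothing has been combined with a weighted Cauchy--Schwarz inequality before, by Horowitz and Karandikar~\cite{HK}, with a slower rate. The remaining steps are short versions of known arguments, which we credit and prove in full. We claim a simpler proof for the setting of~\cite{MSL}. We do not treat the other transport costs and moment conditions covered by~\cite{FG}.

\textit{Outline:} Section~\ref{sec:problem} recalls the control problem. Section~\ref{sec:main} proves the guarantee and then the finite-dimensional reformulation. Section~\ref{sec:example} evaluates the constants for one system, and Section~\ref{sec:conclusion} sums up.

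\textit{Notation:} The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm, $\delta_x$ is the unit mass at $x$, and $t_+:=\max\{t,0\}$. We write $\Q f:=\int f\,\mathrm{d}\Q$. The inner product and norm of $L^2(\R^d;\R^d)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{L^2}$. The unit sphere of $\R^d$ is $\mathbb{S}$, and its surface area is $\sigma$.

\section{Problem formulation}\label{sec:problem}
The setting is that of~\cite{MSL}. Over a horizon of $T$ steps, the system $x_{k+1}=\bar Ax_k+\bar Bu_k+w_k$, with $x_k\in\R^n$ and $u_k\in\R^m$, takes the form
\begin{equation*}
\by=\bar L\bz+\bxi .
\end{equation*}
Here $\by\in\R^d$, with $d:=nT$, stacks $x_1,\dots,x_T$, and $\bz$ stacks $x_0,u_0,\dots,u_{T-1}$. The multi-step disturbance $\bxi$ has $k$-th block $\sum_{j<k}\bar A^{k-1-j}w_j$. Neither the matrix $\bar L$ nor the law $\mu$ of $\bxi$ is known. We write $\PP_{\by|\bz}$ for the law of $\bar L\bz+\bxi$.

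\begin{Definition}[Conditional Value-at-Risk]
For $\beta\in(0,1]$, a distribution $\Q$ and a function $\phi$, let
\begin{equation}\label{eq:cvar}
\CVaR^{\Q}_{1-\beta}(\phi):=\inf_{t\in\R}\left[\beta^{-1}\Q(\phi+t)_+-t\right].
\end{equation}
\end{Definition}
For $\beta=1$ and integrable $\phi$ this equals $\Q\phi$, because $(\phi+t)_+-t$ decreases to $\phi$ as $t\to\infty$.

At time $\tau$, the ideal controller minimizes
\begin{equation*}
\bar J(\bz):=\E^{\by\sim\PP_{\by|\bz}}[h(\by,\bz)]
\end{equation*}
over an admissible set $\mathcal Z_\tau$, subject to
\begin{equation}\label{eq:true}
\CVaR^{\PP_{\by|\bz}}_{1-\beta}\big(g(\cdot,\bz)\big)\leq0 .
\end{equation}
Until Theorem~\ref{thm:program}, the cost $h$ and the constraint $g$ are arbitrary Borel functions for which the expectations are defined.

\subsection{The sample average approximation}
The data are $N$ pairs $(\bz^i,\by^i)$ with $\by^i=\bar L\bz^i+\bxi^i$, where $\bxi^1,\dots,\bxi^N$ are independent with law $\mu$. An estimate $\hat L$ of $\bar L$ is also given, and $\PP$ is the joint law of the data and $\hat L$. In~\cite{MSL} the two are independent, which we will not need.

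\begin{Assumption}\label{ass:model}
There is a function $\gamma$ such that $\PP\{\|\hat L-\bar L\|\leq\gamma(\alpha)\}\geq1-\alpha$ for $\alpha\in(0,1)$.
\end{Assumption}

Adding the observed residuals to the nominal prediction gives
\begin{equation*}
\hat\by^i(\bz):=\hat L\bz+(\by^i-\hat L\bz^i),\qquad
\hat\PP(\bz):=\frac1N\sum_{i=1}^N\delta_{\hat\by^i(\bz)} .
\end{equation*}
The sample average approximation uses $\hat\PP(\bz)$ in place of $\PP_{\by|\bz}$.

\subsection{The distributionally robust formulation}
\begin{Definition}[Wasserstein metric]
For distributions $\Q_1,\Q_2$ on $\R^d$ with finite first moments, $d_W(\Q_1,\Q_2)$ is the infimum of $\E\|Y_1-Y_2\|$ over all couplings of $Y_1\sim\Q_1$ and $Y_2\sim\Q_2$.
\end{Definition}

Kantorovich--Rubinstein duality~\cite[Remark~6.5]{Villani} states that
\begin{equation}\label{eq:KR}
d_W(\Q_1,\Q_2)=\sup_{f\ 1\text{-Lipschitz}}(\Q_1f-\Q_2f).
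\end{equation}
The supremum may be restricted to $C^1$ functions with $f(0)=0$. Indeed, the mollifications of a $1$-Lipschitz function are $1$-Lipschitz and converge to it uniformly, and constants cancel.

Fix a set $\mathcal Y\subseteq\R^d$ that carries $\PP_{\by|\bz}$ for all $\bz\in\mathcal Z_\tau$. Given a radius $\varepsilon(\bz)\geq0$, let $\mathcal B(\bz)$ consist of the distributions $\Q$ on $\mathcal Y$ with finite first moment and $d_W(\hat\PP(\bz),\Q)\leq\varepsilon(\bz)$. The DRMPC problem is
\begin{equation}\label{eq:DR}
\begin{aligned}
\min_{\bz\in\mathcal Z_\tau}\quad&\hat J^{DR}(\bz):=\sup_{\Q\in\mathcal B(\bz)}\E^{\by\sim\Q}[h(\by,\bz)]\\
\text{s.t.}\quad&\sup_{\Q\in\mathcal B(\bz)}\CVaR^{\Q}_{1-\beta}\big(g(\cdot,\bz)\big)\leq0 .
\end{aligned}
\end{equation}

\section{Main results/Finite sample guarantees}\label{sec:main}
Our aim is a radius for which, with high probability, $\PP_{\by|\bz}\in\mathcal B(\bz)$ for all $\bz\in\mathcal Z_\tau$ at once. We take $d\geq3$, as does~\cite[Lemma~6]{MSL}, which defines the constants in the original radius.

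\begin{Assumption}[Light tails]\label{ass:tail}
There are $a>1$ and $b>0$ with $\mathscr E_{a,b}:=\E\,e^{b\|\bxi\|^a}<\infty$.
\end{Assumption}

Define $\mu_N:=\frac1N\sum_{i}\delta_{\bxi^i}$ and
\begin{equation*}
W:=d_W(\mu_N,\mu),\qquad V(\bz):=\frac1N\sum_{i=1}^N\|\bz-\bz^i\| .
\end{equation*}
The first lemma separates the model error from the sampling error, as in~\cite{MSL,KBL}.

\begin{Lemma}\label{lem:split}
Let $\mu$ have a finite first moment. For every realization of the data and of $\hat L$, and every $\bz$,
\begin{equation*}
d_W\big(\hat\PP(\bz),\PP_{\by|\bz}\big)\leq\|\hat L-\bar L\|\,V(\bz)+W .
\end{equation*}
\end{Lemma}
\begin{proof}
We have $\hat\by^i(\bz)=\bar L\bz+\bxi^i+(\hat L-\bar L)(\bz-\bz^i)$. For $1$-Lipschitz $f$, dropping the last term changes $\hat\PP(\bz)f$ by at most $\|\hat L-\bar L\|V(\bz)$. Now apply~\eqref{eq:KR} to $\mu_N$, $\mu$ and $f(\bar L\bz+\cdot)$, and take the supremum over $f$.
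\end{proof}

It remains to bound $W$. The main step concerns its mean.

\begin{Lemma}\label{lem:mean}
Let $d\geq3$, $b>0$ and $\E\,e^{b\|\bxi\|}\leq M<\infty$. Then, for all $N\geq1$,
\begin{equation*}
\E W\leq\frac{3d\sqrt M}{b}\,N^{-1/d}.
\end{equation*}
\end{Lemma}
\begin{proof}
Replacing $\bxi$ by $b\bxi$, we may take $b=1$. Put $\rho(x):=e^{\|x\|/2}$, so that $\mu(\rho^2)\leq M$. Let $f$ be $C^1$ and $1$-Lipschitz with $f(0)=0$, and set $F:=f/\rho$. Since $|f(x)|\leq\|x\|$, the function $F$ is $C^1$ (also at the origin), tends to zero at infinity, and satisfies
\begin{equation*}
\|\nabla F(x)\|\leq(1+\|x\|/2)\,e^{-\|x\|/2}\leq1 .
\end{equation*}
In polar coordinates this gives
\begin{equation}\label{eq:grad}
\|\nabla F\|_{L^2}^2\leq\sigma\Big[(d-1)!+d!+\tfrac14(d+1)!\Big]\leq\sigma d^d,
\end{equation}
as each of the three terms is at most $d^{d-1}$.

Fix $r>0$. Let $K(v):=-v/(\sigma\|v\|^d)$ for $\|v\|>r$ and $K(v):=0$ otherwise. This truncated Coulomb field is square integrable because $d\geq3$:
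\begin{equation}\label{eq:kernel}
\|K\|_{L^2}^2=\frac1\sigma\int_r^\infty t^{1-d}\,\mathrm dt\leq\frac{r^{2-d}}{\sigma}.
\end{equation}
Integrating along the rays from a point $x$,
\begin{align*}
\langle\nabla F,K(\cdot-x)\rangle
&=-\frac1\sigma\int_{\mathbb S}\int_r^\infty\nabla F(x+t\omega)^\top\omega\,\mathrm dt\,\mathrm d\omega\\
&=\frac1\sigma\int_{\mathbb S}F(x+r\omega)\,\mathrm d\omega .
\end{align*}
This average is within $r$ of $F(x)$, since $F$ is $1$-Lipschitz. With $\Phi_x:=\rho(x)K(\cdot-x)$, we obtain
\begin{equation}\label{eq:linear}
\big|f(x)-\langle\nabla F,\Phi_x\rangle\big|\leq r\rho(x)\qquad\text{for all }x\in\R^d .
\end{equation}

The vectors $\Phi_{\bxi^i}\in L^2$ are independent and identically distributed, and they do not depend on $f$. By~\eqref{eq:kernel}, their centered average $S:=\frac1N\sum_i\Phi_{\bxi^i}-\E\Phi_{\bxi}$ satisfies
\begin{equation*}
\E\|S\|_{L^2}^2\leq\frac1N\,\E\|\Phi_{\bxi}\|_{L^2}^2\leq\frac{Mr^{2-d}}{\sigma N}.
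\end{equation*}
By~\eqref{eq:linear}, the Cauchy--Schwarz inequality and~\eqref{eq:grad},
\begin{equation*}
\mu_Nf-\mu f\leq r(\mu_N\rho+\mu\rho)+\sqrt{\sigma d^d}\,\|S\|_{L^2}.
\end{equation*}
Take the supremum over $f$ and then the expectation. Since $\mu\rho\leq\sqrt M$,
\begin{equation*}
\E W\leq r\sqrt M\left(2+(d/r)^{d/2}N^{-1/2}\right).
\end{equation*}
The choice $r=dN^{-1/d}$ proves the claim.
\end{proof}

To pass from the mean to the tail we integrate out one sample at a time. This is McDiarmid's martingale method, with the symmetrization used in~\cite{Kont}; compare~\cite[Proposition~3.3]{DF} and~\cite[Section~5]{Lei}. Let
\begin{equation*}
\psi(s):=\begin{cases}s^d&\text{if }0\leq s\leq1,\\ s^a&\text{if }s\geq1,\end{cases}
\end{equation*}
and from now on set
\begin{equation*}
M:=e^b\mathscr E_{a,b},\qquad C:=\big(3d\sqrt M+M^2+1\big)/b .
\end{equation*}

\begin{Lemma}\label{lem:tail}
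Let $d\geq3$ and let Assumption~\ref{ass:tail} hold. With $c_1=e$ and $c_2=C^{-\max\{a,d\}}$,
\begin{equation}\label{eq:tail}
\PP\{W\geq\kappa\}\leq c_1e^{-c_2N\psi(\kappa)}\quad\text{for all }\kappa>0,\ N\geq1 .
\end{equation}
\end{Lemma}
\begin{proof}
Let $\bxi'$ be an independent copy of $\bxi$, and put $G(\lambda):=\E\cosh(\lambda\|\bxi-\bxi'\|)$ for $\lambda>0$. For $1$-Lipschitz $u$, Jensen's inequality and the symmetry of $u(\bxi)-u(\bxi')$ give
\begin{equation*}
\E\,e^{\lambda(u(\bxi)-\mu u)}\leq\E\,e^{\lambda(u(\bxi)-u(\bxi'))}\leq G(\lambda).
\end{equation*}
By~\eqref{eq:KR}, $NW$ is $1$-Lipschitz in each $\bxi^i$, and it stays so when other samples are averaged out. Applying the last display to $\bxi^N,\dots,\bxi^1$ in turn yields
\begin{equation}\label{eq:mgf}
\E\,e^{\lambda N(W-\E W)}\leq G(\lambda)^N .
\end{equation}

Given $s>0$, choose $\lambda=b\psi(s)/s$. If $s\geq1$, then $s^{a-1}\|\bxi\|\leq s^a+\|\bxi\|^a$. Hence $\E\,e^{\lambda\|\bxi\|}\leq M^{s^a}$ and $G(\lambda)\leq M^{2s^a}$. In particular, $s=1$ gives $\E\,e^{b\|\bxi\|}\leq M$ and $G(b)\leq M^2$. If $s\leq1$, the power series of $\cosh$ gives $G(\lambda)\leq1+s^{2d-2}G(b)\leq1+M^2s^d$. In both cases $G(\lambda)\leq e^{M^2\psi(s)}$, so~\eqref{eq:mgf} and Markov's inequality imply
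\begin{equation*}
\PP\{W\geq\E W+(M^2+1)s/b\}\leq e^{-N\psi(s)} .
\end{equation*}
Consequently
\begin{equation}\label{eq:scaled}
\PP\{W\geq Cs\}\leq e^{1-N\psi(s)} .
\end{equation}
For $s\geq N^{-1/d}$ this follows from Lemma~\ref{lem:mean}, and for smaller $s$ the right-hand side exceeds one. Finally take $s=\kappa/C$. Since $C\geq e^{2b}/b\geq1$ and $\psi(s)/s^{\max\{a,d\}}$ is nonincreasing, $\psi(\kappa/C)\geq c_2\psi(\kappa)$.
\end{proof}

The guarantee of~\cite[Theorem~7]{MSL} now follows.

\begin{Theorem}\label{thm:main}
Let $d=nT\geq3$, let Assumptions~\ref{ass:model} and~\ref{ass:tail} hold, and let $\alpha\in(0,1)$. Let $c_1,c_2$ be the constants of Lemma~\ref{lem:tail}, which depend only on $d,a,b,\mathscr E_{a,b}$, or any other $c_1\geq1$, $c_2>0$ satisfying~\eqref{eq:tail}. Put $N_\alpha:=\log(2c_1/\alpha)/c_2$ and
\begin{equation}\label{eq:radius}
\begin{aligned}
\varepsilon(\bz)&:=\gamma(\alpha/2)\,V(\bz)+\varepsilon_2,\\
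\varepsilon_2&:=\begin{cases}(N_\alpha/N)^{1/d}&\text{if }N\geq N_\alpha,\\ (N_\alpha/N)^{1/a}&\text{if }N<N_\alpha.\end{cases}
\end{aligned}
\end{equation}
Then there is an event of probability at least $1-\alpha$ on which every feasible point $\bz^*$ of~\eqref{eq:DR}, in particular every optimizer, satisfies the true constraint~\eqref{eq:true} and
\begin{equation*}
\bar J(\bz^*)\leq\hat J^{DR}(\bz^*).
\end{equation*}
\end{Theorem}
\begin{proof}
Since $\psi(\varepsilon_2)=N_\alpha/N$, inequality~\eqref{eq:tail} gives $\PP\{W\geq\varepsilon_2\}\leq\alpha/2$. By Assumption~\ref{ass:model} and a union bound, the event
\begin{equation*}
\{W<\varepsilon_2\}\cap\{\|\hat L-\bar L\|\leq\gamma(\alpha/2)\}
\end{equation*}
has probability at least $1-\alpha$. On this event, Lemma~\ref{lem:split} shows that $\PP_{\by|\bz}\in\mathcal B(\bz)$ for every $\bz\in\mathcal Z_\tau$. Each supremum in~\eqref{eq:DR} is therefore at least the corresponding value under the true law.
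\end{proof}

The radius~\eqref{eq:radius} is that of~\cite{MSL}, up to a misprint: the threshold $N_\alpha$ appears there with an extra factor $N$ in the denominator. We use the threshold obtained by inverting~\eqref{eq:tail}, which is the one the original proof requires.

For piecewise affine $h$ and $g$, \cite[Theorem~8]{MSL} turns~\eqref{eq:DR} into a finite-dimensional program by quoting duality results from~\cite{MEK,HCL}. A single identity covers both the cost and the constraint. Identities of this kind are known, see~\cite[Theorem~6.3]{MEK} and~\cite{Wozabal}, and we include a direct proof.

\begin{Theorem}\label{thm:program}
Let $\mathcal Y=\R^d$, and let $h=\max_jh_j$ and $g=\max_kg_k$ be finite maxima of affine functions of $(\by,\bz)$. Put $\underline\lambda:=\max_j\|\nabla_{\by}h_j\|$ and $\underline\theta:=\max_k\|\nabla_{\by}g_k\|$. Then~\eqref{eq:DR}, with the radius~\eqref{eq:radius}, is equivalent to
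\begin{equation*}
\begin{aligned}
\inf_{\bz\in\mathcal Z_\tau,\,t,\,s_i,\,q_i}\ \ &\underline\lambda\,\varepsilon(\bz)+\frac1N\sum_{i=1}^Ns_i\\
\text{s.t.}\ \ &\underline\theta\,\varepsilon(\bz)+\frac1N\sum_{i=1}^Nq_i\leq t\beta,\\
&h_j(\hat\by^i(\bz),\bz)\leq s_i\quad\forall\,i,j,\\
&\big(g_k(\hat\by^i(\bz),\bz)+t\big)_+\leq q_i\quad\forall\,i,k .
\end{aligned}
\end{equation*}
This program is convex if $\mathcal Z_\tau$ is convex.
\end{Theorem}
\begin{proof}
Fix $\bz$ and omit it from the notation. Let $\phi$ be a finite maximum of affine functions of $\by$, and let $\ell$ be a piece whose gradient has the largest norm, $\theta$. We claim that, for $\beta\in(0,1]$,
\begin{equation}\label{eq:closed}
\sup_{\Q\in\mathcal B}\CVaR^{\Q}_{1-\beta}(\phi)=\CVaR^{\hat\PP}_{1-\beta}(\phi)+\frac{\theta\varepsilon}{\beta}.
\end{equation}
Write $R_{\Q}(t)$ for the bracket in~\eqref{eq:cvar}. As $(\phi+t)_+$ is $\theta$-Lipschitz, $R_{\Q}\leq R_{\hat\PP}+\theta\varepsilon/\beta$ for $\Q\in\mathcal B$. This gives one inequality.

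For the other, let $y$ be an atom of $\hat\PP$ at which $\phi$ is largest, and let $v$ be a unit vector with $\nabla\ell^\top v=\theta$. For $0<p\leq\min\{\beta,1/N\}$, move mass $p$ from $y$ to $y':=y+\varepsilon v/p$. The resulting law $\Q$ lies in $\mathcal B$. For $t\leq-\phi(y)$, the function $R_{\Q}(t)=(p/\beta)(\phi(y')+t)_+-t$ is nonincreasing, so the infimum of $R_{\Q}$ may be taken over $t\geq-\phi(y)$. For such $t$,
\begin{align*}
\beta\big(R_{\Q}(t)-R_{\hat\PP}(t)\big)&\geq p\big(\ell(y')-\phi(y)\big)\\
&=\theta\varepsilon-p\big(\phi(y)-\ell(y)\big).
\end{align*}
Taking the infimum over $t$ and letting $p\to0$ proves~\eqref{eq:closed}.

Apply~\eqref{eq:closed} to $h$ at level $1$ and to $g$ at level $\beta$. The infimum of $R_{\hat\PP}$ is attained, since this function has finitely many affine pieces and is bounded below by $\hat\PP\phi$. Introducing the epigraph variables $s_i$ and $q_i$ gives the program. Convexity follows because $\hat\by^i(\bz)$ is affine and $\varepsilon(\bz)$ is convex in $\bz$.
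\end{proof}

\section{Numerical example}\label{sec:example}
The constants can be evaluated by hand. The example in~\cite{MSL} has
\begin{equation*}
\bar A=\begin{bmatrix}0.9&0.1\\0.05&0.9\end{bmatrix},\qquad T=5,\qquad d=10,
\end{equation*}
and we take independent $w_k\sim\mathcal N(0,0.03^2I)$. Since $\|\bar A\|\leq1$, we have $\|\bxi\|\leq0.15\|Z\|$ for a standard Gaussian vector $Z\in\R^{10}$. The choice $a=2$, $b=1$ gives $\mathscr E_{a,b}\leq0.955^{-5}$, hence $M\leq3.43$ and $C\leq69$. For $N=40$ and $s=10^{-1/10}$, inequality~\eqref{eq:scaled} yields $\PP\{W\geq55\}\leq e^{-3}<0.05$.

This bound is far above the scale of the disturbance. Our constants were chosen to keep the proof short, and they do not replace the data-driven tuning proposed in~\cite{MSL}. Optimized constants for $\E W$ can be found in~\cite{Fournier}.

\section{Conclusions}\label{sec:conclusion}
We proved the finite sample guarantee of~\cite{MSL} under its original hypotheses, together with the concentration inequality on which it rests. The approximation~\eqref{eq:linear} holds on all of $\R^d$ and takes the place of both the nested partitions and the annuli. The rate $N^{-1/d}$ then comes from a variance computation, and both branches of the radius come from one Chernoff bound. The argument uses the duality~\eqref{eq:KR} and the square integrability in~\eqref{eq:kernel}, so as written it is specific to the $1$-Wasserstein metric and to $d\geq3$.

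\end{document}
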